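# Efficient non-crossing marginal effects in additive quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study marginal effects in a nonparametric quantile regression model which has a fixed number of covariates and is additive at every quantile level. Non-crossing estimates are constructed from marginal integration and a generalized least squares fit across a growing number of levels. We prove a functional central limit theorem in the level, with the one-dimensional normalization. It requires a continuous positive design density, Lipschitz components, and a positive quantile density that is locally Hölder continuous of order at least 1/2 in the level. The asymptotic variance never exceeds the known marginal integration and oracle variances. It is strictly smaller unless the conditional distributions at the point of interest form a location-scale family, and the ratio can be arbitrarily close to zero. If the quantile function has a continuous second derivative in the level, the limiting covariance is determined by the Green's function of a Sturm–Liouville operator, and it is optimal for the given kernel and bandwidth.

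Keywords and Phrases: additive models, non-crossing quantile curves, marginal integration, efficiency bound, Green's function

## 1 Introduction

Regression quantiles [Koenker and Bassett (1978)] describe how covariates act on the whole distribution of a response. With several covariates, their nonparametric estimation calls for a structural assumption. A common one is that the conditional quantile function is additive,

$$Q(\alpha|\mathbf x)=c(\alpha)+\sum_{k=1}^d Q_k(\alpha|x_k)\qquad\text{for all }\alpha\in(0,1),\tag{1.1}$$

with centered components $Q_k$. The marginal effect $q_k(\alpha|x_k)=c(\alpha)+Q_k(\alpha|x_k)$ increases in $\alpha$, and an estimate should do the same.

De Gooijer and Zerom (2003) estimate the components by marginal integration. Dette and Scheder (2007) add a monotone rearrangement and obtain non-crossing marginal effects in every dimension. Their Theorem 3.1 gives asymptotic normality at a fixed level with a one-dimensional rate, provided that the number of derivatives grows linearly with $d$. The two-stage estimate of Horowitz and Lee (2005) and the backfitting estimates of Lee, Mammen and Park (2010) need no such growth [see also Cheng, De Gooijer and Zerom (2011)]. They treat each level separately and attain the oracle variance, that is, the variance of a local quantile estimate which is given the other components. This variance is the usual benchmark for the model.

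In this paper we show that the benchmark can be beaten when (1.1) holds at all levels, and we determine by how much. Our estimate is non-crossing and converges weakly as a process in $\alpha$. For every fixed $d$ it needs only Lipschitz components, a continuous positive design density and a positive, Hölder continuous quantile density. Its variance is strictly below those of the estimates above, unless the conditional distributions at the point of interest form a location-scale family. If $Q$ has a continuous second derivative in $\alpha$, we prove a matching lower bound for the given kernel and bandwidth. The bound remains valid when the other components are known.

The closest work on efficiency concerns linear quantile regression. Newey and Powell (1990) show that at a single level one should weight by the conditional density. Chen, Lin, Wang and Ying (2017) describe the efficient score for the model at all levels through a variational problem, and give a one-step estimate that is efficient for a fixed finite set of levels [see also Wang, Chen, Lin and Ying]. The form of our score and its discretization are the local analogues of theirs. Zhao and Xiao (2014) combine levels to estimate regression functions and observe super-efficiency in nonregular cases. We also borrow three devices:

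- the pseudo-responses, whose infeasible version is used in the proofs of Lee, Mammen and Park (2010);
- the resmoothing of an undersmoothed additive fit [Horowitz, Klemelä and Mammen (2006), Gregory, Mammen and Wahl (2021)];
- rearrangement [Dette and Volgushev (2008), Chernozhukov, Fernández-Val and Galichon (2010)].

To our knowledge, the efficiency bound in model (1.1) has not previously been determined or attained.

Section 2 defines the estimate, and Section 3 states the limit theorem and the lower bound. Section 4 evaluates the variance and compares it with the known ones. All proofs are in Section 5.

## 2 Pooling of levels and marginal integration

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed. The covariate $\mathbf X_i=(X_{i1},X_{i\underline1})$ has density $p$ on $[0,1]^d$, where $d\ge2$ is fixed. We assume (1.1) with $E[Q_k(\alpha|X_{ik})]=0$ and treat the first marginal effect; the others are handled by symmetry. A prime on $Q$ denotes differentiation in the level. Thus $f(u|\mathbf x)=1/Q'(u|\mathbf x)$ is the conditional density at the $u$-quantile.

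Let $\mathcal A_J$ be the space of functions $\sum_k g_k(x_k)$ in which each $g_k$ is constant on $J$ bins of equal length. Put

$$n_0=\lceil n/\log n\rceil,\quad N=n-n_0,\quad J_0=\lceil n^{1/3}\rceil,\quad J=\lceil \sqrt n/\log n\rceil,\quad m=\lceil\log^2n\rceil .$$

Let $\delta_n<1/2$ be a positive multiple of $1/m$. We use two grids of levels in $[\delta_n,1-\delta_n]$. The coarse grid $u_1<\dots<u_r$ consists of the multiples of $1/m$. The fine grid $\mathcal V$ consists of the multiples of $1/(m\lceil n^{3/10}\rceil)$. These choices are made for the convenience of the proofs.

*Step 1.* Let $\tilde Q(u|\cdot)$ minimize $\sum_{i\le n_0}\rho_u(Y_i-g(\mathbf X_i))$ over $g\in\mathcal A_{J_0}$, where $\rho_u(y)=y(u-\mathbf 1\{y<0\})$. Following Hendricks and Koenker (1992), estimate $Q'$ by a difference quotient,

$$\hat s(u|\mathbf x)=\max\Big\{\frac{\tilde Q(u+\eta|\mathbf x)-\tilde Q(u-\eta|\mathbf x)}{2\eta},\frac1n\Big\},\qquad \eta=\min\{n^{-1/6},\delta_n/2\}.$$

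*Step 2.* For $i>n_0$ and $v\in\mathcal V$ define the pseudo-responses

$$Z_i(v)=\tilde Q(v|\mathbf X_i)+\hat s(v|\mathbf X_i)\big(v-\mathbf 1\{Y_i\le\tilde Q(v|\mathbf X_i)\}\big).$$

The vector $\mathbf Z_i=(Z_i(u_j))_{j\le r}$ approximately follows an additive mean regression model. Its inverse conditional covariance matrix is estimated by

$$W_i=\hat D_i\Sigma^{-1}\hat D_i,\qquad \hat D_i=\operatorname{diag}\big(1/\hat s(u_j|\mathbf X_i)\big),\qquad\Sigma=(u_j\wedge u_l-u_ju_l)_{j,l\le r}.$$

*Step 3.* Compute

$$\hat{\mathbf g}=\operatorname*{argmin}_{\mathbf g\in\mathcal A_J^r}\sum_{i>n_0}(\mathbf Z_i-\mathbf g(\mathbf X_i))^\top W_i(\mathbf Z_i-\mathbf g(\mathbf X_i)),\tag{2.1}$$

$$\bar g_v=\operatorname*{argmin}_{g\in\mathcal A_J}\sum_{i>n_0}(Z_i(v)-g(\mathbf X_i))^2,\qquad v\in\mathcal V.\tag{2.2}$$

Ties are resolved in any measurable way. The first fit provides the efficiency, and the second fills the gaps of the coarse grid.

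*Step 4.* Let $K$ be a bounded kernel supported in $[-1,1]$ with $\int K=1$. It may take negative values. With $K_h=K(\cdot/h)/h$, the smoothed marginal integral of a function $g$ is

$$Lg=\frac1N\sum_{i>n_0}\int K_h(t-x_1)\,g(t,X_{i\underline1})\,dt,$$

where histograms are continued as constants beyond $[0,1]$. Let $\Pi$ denote linear interpolation from the coarse grid, and set

$$\check q(v)=L\bar g_v+\Pi\big[(L\hat g_j-L\bar g_{u_j})_{j\le r}\big](v),\qquad v\in\mathcal V.\tag{2.3}$$

Finally, sort the values $\check q(v)$ increasingly, interpolate linearly, and continue by constants outside $[\delta_n,1-\delta_n]$. The result is our estimate $\hat q_1(\cdot|x_1)$. By construction it is non-decreasing in the level, for every sample and every $x_1$.

## 3 Asymptotic properties

We assume that

$$p\text{ is continuous and positive on }[0,1]^d.\tag{3.1}$$

Fix $\kappa\in[1/2,1]$. For each $\delta\in(0,1/2)$ we require a constant $C_\delta\ge1$ such that, for all $u,v\in[\delta,1-\delta]$ and all $\mathbf x,\tilde{\mathbf x}$,

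$$C_\delta^{-1}\le Q'(u|\mathbf x)\le C_\delta,\qquad|Q'(u|\mathbf x)-Q'(v|\mathbf x)|\le C_\delta|u-v|^\kappa,\tag{3.2}$$

$$|Q(u|\mathbf x)-Q(u|\tilde{\mathbf x})|\le C_\delta\max_k|x_k-\tilde x_k|.\tag{3.3}$$

The tuning parameters satisfy, for some $\epsilon>0$,

$$\delta_n\to0,\qquad\log C_{\delta_n/4}=o(\log n),\tag{3.4}$$

$$n^{-1/3}\le h\le n^{-(1-\kappa)/3-\epsilon}.\tag{3.5}$$

Condition (3.4) does not restrict the tails, since it holds whenever $\delta_n$ decreases slowly enough. If $C_\delta$ grows polynomially in $1/\delta$, one may take $\delta_n=1/m$.

To describe the limit, fix $x_1\in(0,1)$. Let $\mathcal H=L^2([0,1]^{d-1},p(x_1,z)\,dz)$, with norm $\|\cdot\|$, and put $f_u=f(u|x_1,\cdot)\in\mathcal H$. Let $H_0^1(\mathcal H)$ be the space of absolutely continuous curves $\Phi:[0,1]\to\mathcal H$ with $\Phi(0)=\Phi(1)=0$ and $\int\|\Phi'\|^2<\infty$. Define

$$\mathcal S=\{g:(0,1)\to\mathbb R\mid (u\mapsto g(u)f_u)\in H^1_0(\mathcal H)\},\qquad I(g)=\int_0^1\Big\|\frac{d}{du}\big(g(u)f_u\big)\Big\|^2du.$$

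With the norm $I^{1/2}$, the space $\mathcal S$ is isometric to a closed subspace of $H_0^1(\mathcal H)$, and point evaluations are continuous. It therefore has a reproducing kernel $\Gamma$, and

$$\Gamma(\alpha,\alpha)=\max\{g(\alpha)^2: g\in\mathcal S,\ I(g)\le1\}.$$

A more explicit formula is given in Section 4. The estimate will be centered at

$$\theta_n(\alpha)=\int K_h(t-x_1)\,q_1(\alpha|t)\,dt .$$

**Theorem 3.1.** *Assume (1.1) and (3.1)–(3.5), and let $x_1\in(0,1)$. For every compact interval $\mathcal T\subset(0,1)$,*

$$\sqrt{nh}\,\big(\hat q_1(\cdot|x_1)-\theta_n\big)\Rightarrow\mathbb G\quad\text{in }C(\mathcal T),$$

*where $\mathbb G$ is a centered Gaussian process with covariance $\Gamma(\alpha,\beta)\int K^2$.*

*If in addition $q_1(\alpha|\cdot)$ is twice continuously differentiable near $x_1$, $\int sK(s)\,ds=0$ and $nh^5=O(1)$, then*

$$\sqrt{nh}\Big(\hat q_1(\alpha|x_1)-q_1(\alpha|x_1)-\frac{h^2}2\,\frac{\partial^2q_1(\alpha|x_1)}{\partial x_1^2}\int s^2K(s)\,ds\Big)\Rightarrow\mathcal N(0,s_*^2(\alpha)),$$

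*where $s_*^2(\alpha)=\Gamma(\alpha,\alpha)\int K^2$.*

**Remark 3.1.** Dette and Scheder (2007) assume $q$ derivatives of $p$ and of the conditional distribution function in all covariates. Their conditions (3.10)–(3.13) force $2q+1>5(d-1)$, $nh^3\to\infty$ and $nh^5=O(1)$. All these bandwidths satisfy our condition (3.5), and we need no derivative of $p$.

In two respects we assume more than they do. We require Hölder continuity of $Q'$ in the level, where they state only continuity. We also use additivity at all levels, whereas the results cited in the introduction need it only at the level of interest. The gain from pooling comes from this second assumption.

**Remark 3.2.** Suppose that $\kappa=1$ and that $q_1(\alpha|\cdot)$ has $j$ bounded derivatives. A kernel of order $j$ and $h=n^{-1/(2j+1)}$ then give the rate $n^{-j/(2j+1)}$, although the other components are only Lipschitz.

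We now turn to optimality. In curve estimation variance can always be traded for bias, so the amount of smoothing has to be fixed. Accordingly, we bound the error in estimating $\theta_n$. For $w\in C_c^\infty(\mathbb R\times(0,1))$ and large $n$, let $P_{n,w}$ be the law of the sample with design density $p$ and conditional quantile function

$$Q_w(u|t,z)=Q(u|t,z)+(nh)^{-1/2}\,w\Big(\frac{t-x_1}h,u\Big).$$

This function is again additive, and $Q_2,\dots,Q_d$ are unchanged. Let $\theta_{n,w}$ be the corresponding value of $\theta_n$.

**Theorem 3.2.** *In addition to (1.1) and (3.1)–(3.5), assume that $Q''$ exists and is continuous on $(0,1)\times[0,1]^d$. Let $x_1$, $\mathcal T$ and $\mathbb G$ be as in Theorem 3.1, and let $T_n$ be any estimates with values in $C(\mathcal T)$.*

*(a) Under every $P_{n,w}$ we have $\sqrt{nh}(\hat q_1(\cdot|x_1)-\theta_{n,w})\Rightarrow\mathbb G$.*

*(b) If $\sqrt{nh}(T_n-\theta_{n,w})$ has the same weak limit under every $P_{n,w}$, then this limit is the law of $\mathbb G$ plus an independent random element.*

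*(c) If $\ell:C(\mathcal T)\to[0,\infty)$ is continuous with convex symmetric sublevel sets, then*

$$\sup_{\mathcal W}\ \liminf_{n\to\infty}\ \max_{w\in \mathcal W}E_{n,w}\,\ell\big(\sqrt{nh}(T_n-\theta_{n,w})\big)\ge E\,\ell(\mathbb G),$$

*where $\mathcal W$ ranges over finite sets of perturbations. For bounded $\ell$, equality holds for $T_n=\hat q_1(\cdot|x_1)$.*

## 4 Comparison of variances and examples

Put $A(u)=\|f_u\|^2$ and $e_u=f_u/\|f_u\|$, and let $c_\alpha=\alpha(1-\alpha)\int K^2$. Let $p_1$ and $p_{\underline1}$ be the densities of $X_{i1}$ and $X_{i\underline1}$. We compare $s_*^2(\alpha)$ with

$$s^2_{\rm MI}=c_\alpha\int\frac{p_{\underline1}^2(z)\,dz}{f_\alpha^2(z)p(x_1,z)},\qquad s^2_{\rm or}=\frac{c_\alpha\,p_1(x_1)}{\big(\int f_\alpha(z)p(x_1,z)\,dz\big)^2},\qquad s_{\rm w}^2=\frac{c_\alpha}{A(\alpha)}.$$

The first is the variance in Theorem 3.1 of Dette and Scheder (2007). The second is the oracle variance [see Theorem 2.2 of Lee, Mammen and Park (2010)]. The third corresponds to optimal density weighting at the single level $\alpha$.

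**Proposition 4.1.** *Assume (3.1)–(3.3), and let $\alpha\in(0,1)$.*

*(a) We have $s_*^2(\alpha)\le s_{\rm w}^2\le\min\{s^2_{\rm MI},s^2_{\rm or}\}$. The first inequality is strict unless the laws of $Y$ given $\mathbf X=(x_1,z)$, $z\in[0,1]^{d-1}$, form a location-scale family.*

*(b) We have $s_*^2(\alpha)>0$ if and only if $u\mapsto e_u$ is absolutely continuous with square integrable derivative in some neighbourhood of $\alpha$.*

*(c) Let $\kappa=1$ and $V(u)=\|\frac d{du}e_u\|^2$. Then*

$$\Gamma(\alpha,\beta)=\frac{G(\alpha,\beta)}{\sqrt{A(\alpha)A(\beta)}},$$

*where $G$ is the Dirichlet Green's function of $-d^2/du^2+V$ on $(0,1)$. That is, $G$ is the reproducing kernel of the form $\int(\phi'^2+V\phi^2)$ on $\{\phi\in H_0^1(0,1):\int V\phi^2<\infty\}$.*

In a location-scale family $V=0$, and $G(\alpha,\beta)=\alpha\wedge\beta-\alpha\beta$ is the covariance of the Brownian bridge. Otherwise the potential $V$ lowers the variance at every level.

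**Example 4.1.** Let $d=2$, let the design be uniform, and for a smooth function $\mu$ and an integer $k\ge1$ let

$$Q(u|\mathbf x)=\mu(x_1)+u+\frac{3}{10\pi k}\sin\big(2\pi(x_2+ku)\big).$$

Here $Q'=1+\frac35\cos(2\pi(x_2+ku))$. Elementary integration gives $A\equiv125/64$ and $V\equiv\lambda^2$ with $\lambda=3\sqrt2\,\pi k/4$. Hence

$$\frac{s_*^2(\alpha)}{s_{\rm w}^2}=\frac{\sinh(\lambda\alpha)\sinh(\lambda(1-\alpha))}{\alpha(1-\alpha)\,\lambda\sinh\lambda}\longrightarrow0\qquad(k\to\infty).$$

At the median, the variances divided by $c_\alpha$ are as follows.

| $k$ | $s^2_{\rm MI}$ | $s^2_{\rm or}$ | $s^2_{\rm w}$ | $s_*^2$ |
|---|---|---|---|---|
| 1 | 1.180 | 0.640 | 0.512 | 0.286 |
| 3 | 1.180 | 0.640 | 0.512 | 0.102 |
| 10 | 1.180 | 0.640 | 0.512 | 0.031 |

Multiplying $Q'$ by a smooth positive function of $u$, for instance to obtain unbounded tails, changes none of the ratios.

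**Example 4.2.** With the same design, let

$$Q(u|\mathbf x)=\mu(x_1)+u+x_2\int_{1/2}^u|v-1/2|^{1/2}\,dv.$$

The assumptions hold with $\kappa=1/2$, and $\|\frac d{du}e_u\|^2\sim1/(48|u-1/2|)$ is not integrable at $1/2$. By Proposition 4.1(b),

$$\hat q_1(1/2|x_1)-\theta_n(1/2)=o_P\big((nh)^{-1/2}\big).$$

The stochastic error at the median is thus of smaller order than the one-dimensional rate, while the other three variances all equal $\frac14\int K^2$.

## 5 Appendix: proof of main results

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$. Let $\Lambda=mC_{\delta_n/4}$. Then $\Lambda\ge\log^2n$, $\Lambda\ge1/\delta_n$ and $\Lambda=n^{o(1)}$. We write $a\preceq b$ for $a\le\Lambda^Cb$. With $\zeta_n=n^{-(2+\kappa)/6}$, condition (3.5) gives

$$\zeta_n\ge n^{-1/2},\qquad nh\ge n^{2/3},\qquad\Lambda^C\zeta_n=o\big((nh)^{-1/2}\big).\tag{5.1}$$

Bounds on random quantities hold with probability tending to one, simultaneously for all levels and bins involved. There are only polynomially many of these, and the inequalities of Hoeffding and Bernstein are applied with error probabilities below an arbitrarily high power of $1/n$.

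We first record some properties of the design. Consider either the first subsample with $J'=J_0$ or the second with $J'=J$, and write $\mathbb P$ for the average over it. For bins $B,B'$ and $k\ne l$, the expected number of observations with $X_{ik}\in B$ and $X_{il}\in B'$ is at least of order $\log^2n$. By Chernoff's inequality, all these counts are uniformly $1+o(1)$ times their expectations. In particular, each bin holds a fraction of order $1/J'$ of the subsample.

Write $g\in\mathcal A_{J'}$ as $g_0+\sum_kg_k$ with $\int g_k=0$. In Lebesgue norms, $\|g\|_2^2=g_0^2+\sum_k\|g_k\|_2^2$. Expanding the square gives $\mathbb Pg^2=Eg^2+o(\|g\|_2^2)$. Therefore

$$\mathbb Pg^2\asymp\|g\|_2^2,\qquad\|g\|_\infty\le C\sqrt{J'}\,\|g\|_2,\qquad\mathbb P|g_k||g_l|\le C\|g_k\|_1\|g_l\|_1\quad(k\neq l).\tag{5.2}$$

The last bound holds for arbitrary histograms in $x_k$ and $x_l$. All three extend to vector-valued functions.

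**Lemma 5.1.** *For $v\in\mathcal V$ and $u\in\{v,v\pm\eta\}$,*

$$\|\tilde Q(u|\cdot)-Q(u|\cdot)\|_\infty\preceq n^{-1/3},\qquad\|\hat s(v|\cdot)-Q'(v|\cdot)\|_\infty\preceq n^{-\kappa/6}.$$

*Proof.* The second bound follows from the first, (3.2) and $\eta=n^{-1/6}$. For the first, fix $u$ and condition on the design. Within distance $n^{-1/7}$ of $Q(u|\mathbf x)$ the conditional density lies in $[1/\Lambda,\Lambda]$, and all arguments below stay in this range. Evaluating $Q(u|\cdot)$ at cell centers gives $g^*\in\mathcal A_{J_0}$ with $\|g^*-Q(u|\cdot)\|_\infty\le\Lambda n^{-1/3}$.

We begin with a bound in mean square. Put $R=\Lambda^4n^{-1/3}$ and

$$\Psi(\Delta)=\mathbb P\big[\rho_u(Y-g^*-\Delta)-\rho_u(Y-g^*)\big],\qquad\Delta\in\mathcal A_{J_0}.$$

On the sphere $\mathbb P\Delta^2=R^2$ we have $\|\Delta\|_\infty\preceq n^{-1/6}$ by (5.2). With $F$ the conditional distribution function,

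$$E\Psi(\Delta)=\mathbb P\int_0^{\Delta}\big(F(g^*+b\,|\mathbf X)-u\big)\,db\ge\frac{R^2}{2\Lambda}-R\Lambda^2n^{-1/3}\ge\frac{R^2}{3\Lambda}.$$

The summands of $\Psi$ are bounded by $|\Delta(\mathbf X_i)|$. By Hoeffding's inequality, $\Psi(\Delta)\le R^2/(6\Lambda)$ has probability at most $\exp(-\Lambda^5n^{1/3}/72)$. Moreover, $\Psi$ is 1-Lipschitz in the empirical norm, and the sphere has a $1/n$-net with at most $(3n)^{dJ_0}$ points. Hence $\Psi>0$ on the whole sphere. By convexity and (5.2),

$$\tilde Q(u|\cdot)-g^*=\Delta_0+\sum_l\Delta_l(x_l)\quad\text{with}\quad|\Delta_0|\le CR,\quad\|\Delta_l\|_2\le CR .$$

To obtain a uniform bound, fix a coordinate $k$ and a bin $B$. Sums and counts below run over the $\nu\asymp n^{2/3}/\log n$ indices $i\le n_0$ with $X_{ik}\in B$. Let $D$ be $|\Delta_0|+\sum_{l\ne k}|\Delta_l|$ with each term rounded up to a multiple of $R$. By (5.2), $D$ belongs to a family of at most $n^{dJ_0}$ functions, determined by the design, all of which satisfy $\|D\|_\infty\preceq n^{-1/6}$ and $\sum_iD(\mathbf X_i)\le C\nu R$.

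Put $t=\Lambda^3R$ and $y_i=Q(u|\mathbf X_i)+t$. Hoeffding's inequality gives

$$\#\{Y_i\le y_i\}\ge\nu u+\nu t/(2\Lambda)$$

outside an event of probability $\exp(-\nu t^2/(2\Lambda^2))\le\exp(-\Lambda^{10})$. For a fixed member $D$ of the family, the count $\#\{y_i-D(\mathbf X_i)<Y_i\le y_i\}$ has mean at most $C\Lambda\nu R$. This is less than one sixth of $\nu t/(2\Lambda)$. By Chernoff's inequality, the count reaches $\nu t/(2\Lambda)$ with probability at most $2^{-\nu t/(2\Lambda)}$. Since $\nu t/\Lambda\gg J_0\log n$, we conclude that

$$\#\{Y_i\le y_i-D(\mathbf X_i)\}>\nu u\quad\text{for all members }D .$$

If $\Delta_k>2t$ on $B$, then $\tilde Q(u|\mathbf X_i)>y_i-D(\mathbf X_i)$ for all these $i$, and so $\#\{Y_i<\tilde Q(u|\mathbf X_i)\}>\nu u$. Lowering the fit slightly on $B$ would then decrease the objective function, a contradiction. The case $\Delta_k<-2t$ is symmetric. Thus $\|\Delta_k\|_\infty\le2t$ for every $k$. $\square$

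Let $\mathcal F$ be generated by the first subsample and all covariates. Given $\mathcal F$, the variables $U_i=F(Y_i|\mathbf X_i)$, $i>n_0$, are independent and uniform. Write

$$Z_i(v)=Q(v|\mathbf X_i)+\varepsilon_i(v)+R_i(v),\qquad\varepsilon_i(v)=Q'(v|\mathbf X_i)\big(v-\mathbf 1\{U_i\le v\}\big).$$

The level $\tilde v=F(\tilde Q(v|\mathbf X_i)|\mathbf X_i)$ satisfies $|\tilde v-v|\preceq n^{-1/3}$. Suppressing $\mathbf X_i$, we have

$$R_i(v)=\tilde Q(v)-Q(v)+(\hat s(v)-Q'(v))(v-\mathbf 1\{U_i\le\tilde v\})+Q'(v)(\mathbf 1\{U_i\le v\}-\mathbf 1\{U_i\le\tilde v\})$$

and $E[R_i(v)|\mathcal F]=\int_v^{\tilde v}(Q'(u)-\hat s(v))\,du$. Lemma 5.1 and (3.2) yield

$$|R_i(v)|\preceq1,\qquad|E[R_i(v)|\mathcal F]|\preceq\zeta_n,\qquad E[R_i(v)^2|\mathcal F]\preceq n^{-\kappa/3}.\tag{5.3}$$

Put $u_0=0$, $u_{r+1}=1$ and $a_0=a_{r+1}=0$. The Brownian bridge covariance satisfies

$$a^\top\Sigma^{-1}a=\sum_{j=0}^r\frac{(a_{j+1}-a_j)^2}{u_{j+1}-u_j}.\tag{5.4}$$

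Together with $\operatorname{tr}\Sigma\le m$, this places the eigenvalues of $\Sigma^{-1}$ in $[1/m,4m]$. Those of $W_i$ therefore lie in $[\Lambda^{-C},\Lambda^C]$.

For the bins $B_1,\dots,B_J$ of the first coordinate and $i>n_0$, define

$$\tau_b=\int_{B_b}K_h(t-x_1)\,dt,\qquad M_b=\frac1N\sum_{i>n_0:\,X_{i1}\in B_b}W_i,\qquad\Omega_i=\frac{\tau_b}NM_b^{-1}W_i\quad\text{if }X_{i1}\in B_b.$$

Bold letters denote vectors of values on the coarse grid.

**Lemma 5.2.** *We have $|L\hat{\mathbf g}-\boldsymbol\theta_n-\sum_i\Omega_i\boldsymbol\varepsilon_i|\preceq\zeta_n$. The same bound holds for each fit (2.2), with the single level $v$ and $W_i=1$.*

*Proof.* The argument uses only the eigenvalue bounds and the $\mathcal F$-measurability of the $W_i$, so it covers both cases. Equip $\mathcal A_J^r$ with the inner product

$$\langle\mathbf g,\tilde{\mathbf g}\rangle_W=N^{-1}\sum_i\mathbf g(\mathbf X_i)^\top W_i\tilde{\mathbf g}(\mathbf X_i).$$

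For a coordinate vector $a$, let $\gamma\in\mathcal A_J^r$ represent the functional $\mathbf g\mapsto a^\top L\mathbf g$, and put $\omega_i=W_i\gamma(\mathbf X_i)/N$. By this definition and the normal equations,

$$a^\top L\hat{\mathbf g}=\sum_i\omega_i^\top\mathbf Z_i,\qquad a^\top L\mathbf g=\sum_i\omega_i^\top\mathbf g(\mathbf X_i)\quad(\mathbf g\in\mathcal A_J^r).\tag{5.5}$$

Let $\gamma^0$ be the function of the first coordinate which equals $\tau_bM_b^{-1}a$ on $B_b$. Then $\|\gamma^0\|_\infty\preceq1/h$ and $\|\gamma^0\|_1\preceq1$. If $\mathbf g$ depends only on the first coordinate, then

$$\langle\gamma^0,\mathbf g\rangle_W=\sum_b\tau_b\,a^\top\mathbf g(B_b)=a^\top L\mathbf g.$$

If $\mathbf g$ depends only on a coordinate $k\ge2$, then both $|a^\top L\mathbf g|$ and $|\langle\gamma^0,\mathbf g\rangle_W|$ are $\preceq\|\mathbf g\|_1$, by (5.2). It follows that

$$|\langle\gamma-\gamma^0,\mathbf g\rangle_W|\preceq\|\mathbf g\|_2\preceq\|\mathbf g\|_W\qquad\text{for all }\mathbf g\in\mathcal A_J^r.$$

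Hence $\|\gamma-\gamma^0\|_W\preceq1$ and $\|\gamma-\gamma^0\|_\infty\preceq\sqrt J$. Since $\Omega_i^\top a=W_i\gamma^0(\mathbf X_i)/N$, we obtain

$$\sum_i|\omega_i-\Omega_i^\top a|^2\preceq\frac1n,\quad\sum_i|\omega_i|\preceq1,\quad\sum_i|\omega_i|^2\preceq\frac1{nh},\quad\max_i|\omega_i|\preceq n^{-2/3}.\tag{5.6}$$

We insert the three parts of $\mathbf Z_i$ into (5.5).

The function $\mathbf Q$ is uniformly within $\Lambda^C/J$ of an element of $\mathcal A_J^r$. So (5.5) and (5.6) give $|\sum_i\omega_i^\top\mathbf Q(\mathbf X_i)-a^\top L\mathbf Q|\preceq n^{-1/2}$. Further,

$$L\mathbf Q-\boldsymbol\theta_n=N^{-1}\sum_i\sum_{k\ge2}\mathbf Q_k(X_{ik})$$

is an average of centered terms of size $\preceq1$. By Hoeffding's inequality its norm is $\preceq n^{-1/2}$.

The same inequality, applied given $\mathcal F$, yields $|\sum_i(\omega_i-\Omega_i^\top a)^\top\boldsymbol\varepsilon_i|\preceq n^{-1/2}$.

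Finally, (5.3), (5.6) and Bernstein's inequality give

$$\Big|\sum_i\omega_i^\top\mathbf R_i\Big|\preceq\zeta_n+n^{-\kappa/6}(nh)^{-1/2}+n^{-2/3}.$$

By (5.1), all these bounds are $\preceq\zeta_n$. $\square$

The inverse covariance matrix of $\boldsymbol\varepsilon_i$ given $\mathbf X_i=\mathbf x$ is

$$W^0(\mathbf x)=\operatorname{diag}(f(u_j|\mathbf x))\,\Sigma^{-1}\operatorname{diag}(f(u_j|\mathbf x)).$$

Put $\mathcal I_n=\int W^0(x_1,z)p(x_1,z)\,dz$.

**Lemma 5.3.** *(a) For $u_j,u_l$ in a fixed compact subset of $(0,1)$,*

$$(\mathcal I_n^{-1})_{jj}-2(\mathcal I_n^{-1})_{jl}+(\mathcal I_n^{-1})_{ll}\le C|u_j-u_l|.$$

*(b) If $u_{j_n}\to\alpha\in(0,1)$ and $u_{l_n}\to\beta\in(0,1)$, then $(\mathcal I_n^{-1})_{j_nl_n}\to\Gamma(\alpha,\beta)$.*

*Proof.* For $g\in\mathbb R^r$, let $\Phi_g\in H_0^1(\mathcal H)$ be the piecewise linear curve with $\Phi_g(u_j)=g_jf_{u_j}$. By (5.4),

$$g^\top\mathcal I_ng=\int\|\Phi_g'\|^2,\qquad g_j=\langle\Phi_g(u_j),f_{u_j}\rangle/A(u_j).\tag{5.7}$$

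If $g^\top\mathcal I_ng\le1$, then $\|\Phi_g\|\le1$ and $\|\Phi_g(u)-\Phi_g(v)\|\le|u-v|^{1/2}$. The curve $f_u/A(u)$ is locally Hölder continuous of order $1/2$. Therefore $(g_j-g_l)^2\le C|u_j-u_l|$, and maximizing over $g$ proves (a).

For (b), fix $c,c'\in\mathbb R$. By polarization it suffices to show that

$$\mu_n:=\max_{g\in\mathbb R^r}\{2(cg_{j_n}+c'g_{l_n})-g^\top\mathcal I_ng\}\ \longrightarrow\ \mu:=\max_{g\in\mathcal S}\{2(cg(\alpha)+c'g(\beta))-I(g)\}.$$

Every $g\in\mathcal S$ is continuous. Its restriction to the grid satisfies $g^\top\mathcal I_ng\le I(g)$, by the Cauchy–Schwarz inequality on each interval $[u_j,u_{j+1}]$. Thus $\liminf\mu_n\ge\mu$.

Conversely, let $g^n$ attain $\mu_n$ and put $\Phi_n=\Phi_{g^n}$. By (5.7),

$$\int\|\Phi_n'\|^2=cg^n_{j_n}+c'g^n_{l_n}\le C\Big(\int\|\Phi_n'\|^2\Big)^{1/2},$$

so $(\Phi_n)$ is bounded in $H_0^1(\mathcal H)$. Pass to a subsequence along which $\mu_n$ tends to its upper limit and $\Phi_n$ converges weakly to some $\Phi$.

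If grid points $u_{i_n}$ tend to $u\in(0,1)$, equicontinuity shows that $\Phi_n(u_{i_n})\to\Phi(u)$ weakly in $\mathcal H$. Also $f_{u_{i_n}}\to f_u$ in norm. By (5.7), $g^n_{i_n}\to g(u):=\langle\Phi(u),f_u\rangle/A(u)$, and hence $\Phi(u)=g(u)f_u$. So $g\in\mathcal S$, and weak lower semicontinuity gives $I(g)\le\liminf\int\|\Phi_n'\|^2$. This proves $\limsup\mu_n\le\mu$. $\square$

**Proof of Theorem 3.1.** Let $\boldsymbol\xi=\sum_i\Omega_i\boldsymbol\varepsilon_i$. Let $\bar\xi(v)=\sum_i\bar\omega_i\varepsilon_i(v)$ be the corresponding term for the fit (2.2), so that $\bar\omega_i$ equals $\tau_b$ divided by the number of observations in the bin $B_b$ containing $X_{i1}$. By (2.3) and Lemma 5.2, uniformly in $v\in\mathcal V$,

$$\check q(v)-\theta_n(v)=\Pi\boldsymbol\xi(v)+\{\bar\xi(v)-\Pi\bar\xi(v)\}+O(\Lambda^C\zeta_n).\tag{5.8}$$

*The covariance of $\boldsymbol\xi$.* Comparing $Q'$ with difference quotients of step $h^{2/3}$, we obtain from (3.2) and (3.3)

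$$|Q'(u|t,z)-Q'(u|x_1,z)|\preceq h^{1/3}\qquad(|t-x_1|\le2h,\ \delta_n\le u\le1-\delta_n).\tag{5.9}$$

For matrices, write $M\sim\tilde M$ if $(1-o(1))\tilde M\le M\le(1+o(1))\tilde M$ in the Loewner order, with a uniform deterministic $o(1)$. Lemma 5.1, (5.9) and the eigenvalue bounds show that

$$W_i\sim W^0(\mathbf X_i)\sim W^0(x_1,X_{i\underline1})\qquad\text{if }|X_{i1}-x_1|\le2h.\tag{5.10}$$

This covers all observations in bins with $\tau_b\ne0$. For such a bin, consider

$$\frac JN\sum_{i>n_0:\,X_{i1}\in B_b}W^0(x_1,X_{i\underline1}).$$

Its expectation is $\sim\mathcal I_n$ by (3.1). Its deviation from the expectation is $\preceq\sqrt{J/n}$ by Bernstein's inequality. The least eigenvalue of $\mathcal I_n$ is at least $\Lambda^{-C}$, so $JM_b\sim\mathcal I_n$.

Next, $hJ\sum_b\tau_b^2$ is the squared $L^2$ norm of the step function obtained by averaging $K$ over intervals of length $1/(Jh)\to0$. It therefore tends to $\int K^2$. By (5.10), $W_iW^0(\mathbf X_i)^{-1}W_i\sim W_i$, and we arrive at

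$$nh\operatorname{Cov}(\boldsymbol\xi|\mathcal F)\sim\frac{nh}N\sum_b\tau_b^2M_b^{-1}\sim\mathcal I_n^{-1}\int K^2.\tag{5.11}$$

*Weak convergence of $\Pi\boldsymbol\xi$.* We condition on $\mathcal F$, along any sequence of outcomes for which the bounds above hold. The summands of $\sqrt{nh}\,\boldsymbol\xi$ are independent, centered and of size $\preceq(nh)^{-1/2}$. Lindeberg's theorem, (5.11) and Lemma 5.3(b) show that the finite-dimensional distributions of $\sqrt{nh}\,\Pi\boldsymbol\xi$ converge to those of $\mathbb G$.

A sum of independent centered variables bounded by $b$, with total variance $\sigma^2$, has fourth moment at most $3\sigma^4+b^2\sigma^2$. For $\sqrt{nh}(\xi_j-\xi_l)$ with $j\ne l$ and levels in a compact neighbourhood of $\mathcal T$, we have $\sigma^2\le C|u_j-u_l|$ by Lemma 5.3(a), and $b^2\le1/m\le|u_j-u_l|$. Hence

$$E\big[(nh)^2(\xi_j-\xi_l)^4\,\big|\,\mathcal F\big]\le C|u_j-u_l|^2.$$

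This bound passes to the linear interpolant, and Kolmogorov's criterion gives tightness. Thus $\sqrt{nh}\,\Pi\boldsymbol\xi\Rightarrow\mathbb G$ conditionally, and therefore unconditionally.

*The term in braces.* We have $|\bar\omega_i|\le C/(nh)$ and $\sum_i\bar\omega_i^2\le C/(nh)$. On a compact neighbourhood of $\mathcal T$ the $\varepsilon_i(v)$ are bounded. Since $\kappa\ge1/2$, they satisfy $\operatorname{Var}(\varepsilon_i(v)-\varepsilon_i(u_j)|\mathcal F)\le C/m$ whenever $|v-u_j|\le1/m$. By Bernstein's inequality, uniformly over the points of $\mathcal V$ in this neighbourhood,

$$|\bar\xi(v)-\Pi\bar\xi(v)|\le C\Big(\sqrt{\frac{\log n}{m\,nh}}+\frac{\log n}{nh}\Big)=o\big((nh)^{-1/2}\big).$$

*Sorting and interpolation.* By (5.8) and Hoeffding's inequality,

$$\max_{v\in\mathcal V}|\check q(v)-\theta_n(v)|\preceq(nh)^{-1/2}\le n^{-1/3}.$$

By (5.9), $\theta_n'\ge1/(2\Lambda)$ on $[\delta_n,1-\delta_n]$, even if $K$ takes negative values. The increments of $\theta_n$ along $\mathcal V$ are therefore at least $\Lambda^{-C}n^{-3/10}$. With probability tending to one, $\check q$ is already increasing and sorting does not change it.

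Linear interpolation on $\mathcal V$ reproduces $\Pi\boldsymbol\xi$, and it changes $\theta_n$ by $\preceq n^{-3(1+\kappa)/10}\le\zeta_n$. The first assertion now follows from (5.8) and (5.1). The second follows from a Taylor expansion of $\theta_n(\alpha)$. $\square$

**Proof of Proposition 4.1.** (a) Every $\Phi\in H_0^1(\mathcal H)$ satisfies $\|\Phi(\alpha)\|^2\le\alpha(1-\alpha)\int\|\Phi'\|^2$. Equality holds only if $\Phi$ is linear on $[0,\alpha]$ and on $[\alpha,1]$. Taking $\Phi=gf$ gives $s_*^2(\alpha)\le s_{\rm w}^2$.

If equality holds, the maximizing curve $gf$ is a nonzero multiple of $f_\alpha$ at every $u\in(0,1)$. Since $f>0$, it follows that $e_u$ is constant. Then $Q'(u|x_1,z)$ is the product of a function of $u$ and a function of $z$, which is the location-scale property.

The second inequality in (a) follows from two applications of the Cauchy–Schwarz inequality:

$$1=\Big(\int p_{\underline1}\Big)^2\le A(\alpha)\int\frac{p_{\underline1}^2(z)\,dz}{f_\alpha^2(z)p(x_1,z)},\qquad\Big(\int f_\alpha(z)p(x_1,z)\,dz\Big)^2\le p_1(x_1)A(\alpha).$$

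(b) If $g\in\mathcal S$ and $g(\alpha)\ne0$, then near $\alpha$ we have $e=\pm\Phi/\|\Phi\|$ with $\Phi=gf$, and this curve has the stated regularity. Conversely, if $e$ has this regularity, then $\phi/\sqrt A\in\mathcal S$ for every smooth $\phi$ supported close enough to $\alpha$.

(c) For $\kappa=1$ the curve $e$ is locally Lipschitz, and $\|e_u\|=1$ implies $\langle e,e'\rangle=0$ almost everywhere. With $\phi=g\sqrt A$ we have $gf=\phi e$ and $\|(\phi e)'\|^2=\phi'^2+V\phi^2$. So $g\mapsto g\sqrt A$ is an isometry from $\mathcal S$ onto the space in (c). $\square$

**Proof of Theorem 3.2.** (a) Because $w$ has compact support and $nh^3\ge1$, the function $Q_w$ satisfies (3.2) and (3.3) with $C_\delta$ multiplied by a constant independent of $\delta$ and $n$. The matrices $W^0(\mathbf x)$ change by $\preceq(nh)^{-1/2}$. Hence Lemmas 5.1 and 5.2 apply under $P_{n,w}$, and (5.10) holds with the unperturbed matrix on its right. The rest of the proof of Theorem 3.1 is unchanged.

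(b), (c) We use Theorems 3.11.2 and 3.11.5 of van der Vaart and Wellner (1996). They give exactly the convolution statement and the inequality, under the following three conditions.

1. The perturbations $w$ form an inner product space, and $\log dP_{n,w}/dP_{n,0}=\Delta_{n,w}-\frac12\langle w,w\rangle+o_P(1)$. Under $P_{n,0}$, the $\Delta_{n,w}$ are jointly asymptotically centered normal with covariances $\langle w,\tilde w\rangle$.
2. We have $\sqrt{nh}(\theta_{n,w}-\theta_{n,0})\to\dot\theta w$ for a continuous linear map $\dot\theta$ into $C(\mathcal T)$.
3. The tight Gaussian element $\mathbb G$ satisfies $\operatorname{Var}(b^*\mathbb G)=\|\dot\theta^*b^*\|^2$ for every continuous linear functional $b^*$.

We take $\langle w,w\rangle=\int I(w(s,\cdot))\,ds$ and put $\sigma_n=(nh)^{-1/2}$. Fix $\mathbf x=(x_1+hs,z)$ and let $g=w(s,\cdot)$. At the point $y=Q(u|\mathbf x)=Q_w(v|\mathbf x)$, the ratio of the two conditional densities is

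$$\frac{Q'(u|\mathbf x)}{Q'(v|\mathbf x)+\sigma_ng'(v)},\qquad\text{where }v-u=-\sigma_ng(u)f(u|\mathbf x)+O(\sigma_n^2).$$

The ratio equals one unless $(s,u)$ lies in a fixed compact subset of $\mathbb R\times(0,1)$. On that set, the continuity of $Q''$ and (5.9) show that it is uniformly

$$1+\sigma_n\{S_w(s,u,z)+o(1)\},\qquad S_w(s,u,z)=-\frac{\partial}{\partial u}\big(w(s,u)f(u|x_1,z)\big).$$

Let $1+\chi_i$ be the ratio for the $i$th observation, and let

$$\Delta_{n,w}=\sigma_n\sum_{i=1}^nS_w\big((X_{i1}-x_1)/h,U_i,X_{i\underline1}\big).$$

Both $\chi_i$ and the summands of $\Delta_{n,w}$ have mean zero under $P_{n,0}$, and they vanish outside an event of probability $O(h)$. Computing variances gives $\sum_i\chi_i=\Delta_{n,w}+o_P(1)$ and $\sum_i\chi_i^2\to\langle w,w\rangle$ in probability. Also $\max_i|\chi_i|\to0$. Expanding the logarithm and applying Lindeberg's theorem proves condition 1.

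Condition 2 holds with $\dot\theta w=\int K(s)w(s,\cdot)\,ds$, because $g(\alpha)^2\le\Gamma(\alpha,\alpha)I(g)$ and $\Gamma(\alpha,\alpha)$ is bounded on $\mathcal T$.

For condition 3 we show that $C_c^\infty(0,1)$ is dense in $\mathcal S$. Since $Q''$ is continuous, the isometry in the proof of Proposition 4.1(c) applies. For $\phi=g\sqrt A$, the functions $\operatorname{sign}(\phi)(|\phi|-t)_+$ have compact support. As $t\downarrow0$ they converge to $\phi$ in the form $\int(\phi'^2+V\phi^2)$, by dominated convergence. A compactly supported $g\in\mathcal S$ can in turn be mollified, because $V$ is locally bounded and $A$ is positive and continuously differentiable.

The completion of the space of perturbations is therefore $L^2(\mathbb R;\mathcal S)$. For a signed measure $b^*$ on $\mathcal T$, the element $\dot\theta^*b^*$ is the function $(s,u)\mapsto K(s)\int\Gamma(u,\alpha)\,b^*(d\alpha)$. Its squared norm is

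$$\int K^2\iint\Gamma(\alpha,\beta)\,b^*(d\alpha)\,b^*(d\beta)=\operatorname{Var}(b^*\mathbb G).$$

This proves condition 3. The equality statement in (c) follows from (a). $\square$

## References

K. Chen, Y. Lin, Z. Wang, Z. Ying (2017). Nearly semiparametric efficient estimation of quantile regression. arXiv:1705.09599.

Y. Cheng, J.G. De Gooijer, D. Zerom (2011). Efficient estimation of an additive quantile regression model. Scand. J. Statist. 38, 46–62.

V. Chernozhukov, I. Fernández-Val, A. Galichon (2010). Quantile and probability curves without crossing. Econometrica 78, 1093–1125.

J.G. De Gooijer, D. Zerom (2003). On additive conditional quantiles with high-dimensional covariates. J. Amer. Statist. Assoc. 98, 135–146.

H. Dette, R. Scheder (2007). Non-crossing marginal effects in additive quantile regression. Preprint, Ruhr-Universität Bochum.

H. Dette, S. Volgushev (2008). Non-crossing non-parametric estimates of quantile curves. J. Roy. Statist. Soc. B 70, 609–627.

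K. Gregory, E. Mammen, M. Wahl (2021). Statistical inference in sparse high-dimensional additive models. Ann. Statist. 49, 1514–1536.

W. Hendricks, R. Koenker (1992). Hierarchical spline models for conditional quantiles and the demand for electricity. J. Amer. Statist. Assoc. 87, 58–68.

J. Horowitz, J. Klemelä, E. Mammen (2006). Optimal estimation in additive regression models. Bernoulli 12, 271–298.

J. Horowitz, S. Lee (2005). Nonparametric estimation of an additive quantile regression model. J. Amer. Statist. Assoc. 100, 1238–1249.

R. Koenker, G. Bassett (1978). Regression quantiles. Econometrica 46, 33–50.

Y.K. Lee, E. Mammen, B.U. Park (2010). Backfitting and smooth backfitting for additive quantile models. Ann. Statist. 38, 2857–2883.

W.K. Newey, J.L. Powell (1990). Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. Econometric Theory 6, 295–317.

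A.W. van der Vaart, J.A. Wellner (1996). Weak Convergence and Empirical Processes. Springer, New York.

Z. Wang, K. Chen, Y. Lin, Z. Ying. Semiparametric efficient estimation of quantile regression. Statist. Sinica, doi:10.5705/ss.202024.0378.

Z. Zhao, Z. Xiao (2014). Efficient regressions via optimally combining quantile information. Econometric Theory 30, 1272–1314.
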